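\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\allowdisplaybreaks
\begin{document}

\title{The Damping Law of Stabilized Physics Informed Neural Networks for Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stabilized physics informed neural networks (SPINNs) of Jiao, Liu, Yang and Yuan fit the Dirichlet datum of a wave equation together with all its first derivatives. One of these, the normal derivative, is not given by the problem. In this article we determine what the method converges to. For the datum $g=0$ the true wave conserves energy, but the limit of SPINNs decays exponentially, at a rate that stays positive as the boundary weight tends to zero. We compute the limit in two regimes. At high frequency it is the true wave multiplied by an explicit amplitude along each billiard ray. A reflection at angle $\theta$ keeps at most the fraction $\sin^2\theta$ of the amplitude, with equality at the last reflection. For standing waves whose frequency is spread over many coordinates of a cube, the amplitude is a universal function of time with damping rate $\sqrt3$. Finally, we show that after the normal derivative is removed, the best stability constant of the loss on the $d$-dimensional cube is of exact order $T+\sqrt d$.
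\end{abstract}

\section{Introduction}
Physics informed neural networks (PINNs) \cite{raissi} solve a differential equation by minimizing the squared residuals of the equation and of its side conditions. For wave equations, the energy method suggests that derivatives of the data should be fitted as well, in the spirit of Sobolev training \cite{czarnecki}. Jiao, Liu, Yang and Yuan \cite{JLYY} built SPINNs on this idea. Other error analyses for hyperbolic problems can be found in \cite{qian,lorenz,zeinhofer}. All of them start from the premise that the exact solution has zero loss.

The boundary term of SPINNs is introduced as an $H^1$ norm. In its expanded form, and in the empirical loss that defines the method \cite[(3)--(5)]{JLYY}, it contains $(u_{x_i}-g_{x_i})^2$ for every coordinate $i$. For a fixed wall, written as $g=0$, the network is thus asked to satisfy both $u=0$ and $\partial_\nu u=0$. A reflected wave cannot do so, and the premise fails. This leads to our question: \emph{which wave does this loss select?}

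We know of no earlier answer. Absorption has been observed in PINNs with no boundary loss at all \cite{JLYY,staub}, and radiating Helmholtz solutions have been selected by a volume functional \cite{ciraolo}. The closest mathematical work is in control theory. Estimates from lateral Cauchy data are classical \cite{klibanov}. Exponential loss of memory in quadratic control problems is known as the turnpike property \cite{porretta,grune}, and Theorem \ref{thm:decay} is of this type. Dehman and Lebeau \cite{dehman} described the optimal interior null control of waves along rays, which is a model for Theorem \ref{thm:ray}. Stability with $H^1$ Dirichlet data is due to Lasiecka, Lions and Triggiani \cite{LLT}, without the dependence on the dimension.

\medskip\noindent\textbf{Main contributions}

$\bullet$ We identify the limit $u^\dagger$ of SPINNs. It equals the true solution $u^*$ if and only if $\partial_\nu g=\partial_\nu u^*$. For $f=g=0$ it decays exponentially, uniformly in the final time and in the boundary weight $\beta\in(0,1]$.

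$\bullet$ We derive the reflection law of the loss at high frequency, for any number of transversal reflections.

$\bullet$ For standing waves in the cube we prove that
\[
u^\dagger\approx\frac{\cosh\kappa(T-t)}{\cosh\kappa T+(2\beta/\kappa)\sinh\kappa T}\;u^*,\qquad \kappa=\sqrt{2+\beta},
\]
with an explicit error bound. For the fundamental mode the error is $O(d^{-1/8})$.

$\bullet$ For the loss without the normal derivative we show that the best stability constant lies between $1+T/2+\sqrt d$ and $1+3T+5\sqrt d$.

\medskip
Section \ref{sec:method} fixes the setting and Section \ref{sec:analysis} states the results. Section \ref{sec:examples} gives examples and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{The Stabilized PINNs method}\label{sec:method}
\subsection{Preliminary}
Let $\Omega\subset\mathbb R^d$ be the cube $(0,1)^d$ or a bounded convex domain with smooth boundary. Put $\Omega_T=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $\Box=\partial_t^2-\Delta$. We write $\nu$ for the outer normal, $\nabla_\Gamma$ for the tangential gradient, and $\|\cdot\|_A$ for the norm of $L^2(A)$. Further,
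\begin{gather*}
Dv=(v,v_t,\nabla v),\qquad \mathbf v(t)=(v(t),v_t(t))\in\cH:=H^1(\Omega)\times L^2(\Omega),\\
\langle z,v\rangle_E(t)=\int_\Omega (z_t\bar v_t+\nabla z\cdot\nabla\bar v)\,dx,\qquad E(v;t)=\langle v,v\rangle_E(t).
\end{gather*}
Linear statements are extended to complex functions when convenient.

As in \cite{JLYY}, $\mathcal P$ is the class of $ReLU^3$ networks of depth $[\log_2d]+2$, width $\mathcal W$ and $C^2(\overline{\Omega_T})$ norm at most $\mathcal B$. We use one fact about networks \cite[Lemma 1]{JLYY}: every function in $C^3(\overline{\Omega_T})$ is a $C^2$ limit of $ReLU^3$ networks of this depth.

\subsection{Two forms of the boundary loss}
Consider the problem
\begin{equation}\label{wave}
\Box u=f\ \text{ in }\Omega_T,\qquad \mathbf u(0)=\Phi=(\varphi,\psi),\qquad u=g\ \text{ on }\Sigma,
\end{equation}
with $f\in L^2(\Omega_T)$, $\Phi\in\cH$ and $g\in C^1(\overline{\Omega_T})$. Whenever its solution $u^*$ appears, we assume $u^*\in C^2(\overline{\Omega_T})$. For $\beta>0$ define
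\begin{align}
\cL(u)&=\|\Box u-f\|_{\Omega_T}^2+\|\mathbf u(0)-\Phi\|_\cH^2+\beta\|D(u-g)\|_\Sigma^2,\label{loss}\\
\cL_{\tan}(u)&=\cL(u)-\beta\|u_\nu-g_\nu\|_\Sigma^2.\nonumber
\end{align}
For $\beta=1$, \eqref{loss} is formula (3) of \cite{JLYY}. SPINNs minimize its Monte Carlo version $\hat\cL$ over $\mathcal P$. We call the output $u_{\mathcal A}$.

\begin{remark}
With the usual meaning of the boundary $H^1$ norm, formula (2) of \cite{JLYY} is $\cL_{\tan}$. The two losses are identified there. Our results concern the losses as written, and we make no claim about the code behind the experiments in \cite{JLYY}.
\end{remark}

\section{Convergence analysis of SPINNs}\label{sec:analysis}
For $v\in C^2(\overline{\Omega_T})$ and a time interval $I$, set
\begin{align*}
\|v\|_X^2&=\|\Box v\|_{\Omega_T}^2+\|\mathbf v(0)\|_\cH^2+\beta\|Dv\|_\Sigma^2,\\
Q_I(v)&=\int_I\big(\|\Box v\|_\Omega^2+\|Dv\|_{\partial\Omega}^2\big)\,dt.
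\end{align*}
Since $\frac d{dt}\|\mathbf v\|_\cH^2=2\int_\Omega v_t(\Box v+v)+2\int_{\partial\Omega}v_tv_\nu$, Gronwall's inequality gives the dimension-free bound
\begin{equation}\label{energy}
\|\mathbf v(t)\|_\cH^2\le e^{2t}\big(\|\mathbf v(0)\|_\cH^2+Q_{[0,t]}(v)\big)\le e^{2t}\max(1,\beta^{-1})\|v\|_X^2 .
\end{equation}
Let $X$ be the completion of $C^2(\overline{\Omega_T})$ in this norm. It is a Hilbert space containing $H^2(\Omega_T)$, and it embeds injectively in $L^2(\Omega_T)$. Indeed, let $v_n$ be Cauchy in $X$ with $v_n\to0$ in $L^2$. Then $\mathbf v_n\to0$ in $C([0,T];\cH)$ by \eqref{energy}. Hence $\Box v_n$, $v_n|_\Sigma$ and the derivatives of $v_n|_\Sigma$ tend to zero as distributions. By Green's formula, so does $\partial_\nu v_n$.

\subsection{Risk decomposition}
By the Riesz theorem, $\cL$ has a unique minimizer $u^\dagger\in X$, which depends linearly on $(f,\Phi,g)$. Put
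\begin{gather*}
\varepsilon_{app}=\inf_{u\in\mathcal P}\|u-u^\dagger\|_X^2,\qquad \varepsilon_{sta}=2\sup_{\mathcal P}|\cL-\hat\cL|,\qquad
\varepsilon_{opt}=\hat\cL(u_{\mathcal A})-\inf_{\mathcal P}\hat\cL .
\end{gather*}

\begin{theorem}\label{thm:limit}
\begin{itemize}
\item[(i)] $\|u_{\mathcal A}-u^\dagger\|_X^2\le\varepsilon_{app}+\varepsilon_{sta}+\varepsilon_{opt}$, and $\varepsilon_{app}\to0$ as $\mathcal W,\mathcal B\to\infty$.
\item[(ii)] $u^\dagger=u^*$ if and only if $g_\nu=u^*_\nu$ almost everywhere on $\Sigma$.
\item[(iii)] Let $u^\dagger\ne u^*\in C^3(\overline{\Omega_T})$ and fix $\mathcal B>\|u^*\|_{C^2}$. If $\mathcal W\to\infty$ and $\varepsilon_{sta}+\varepsilon_{opt}\to0$, then no subsequence of the outputs converges to $u^*$ in $L^2(\Omega_T)$.
\end{itemize}
\end{theorem}
\begin{proof}
We have $\cL(u)-\cL(u^\dagger)=\|u-u^\dagger\|_X^2$ and $\cL(u_{\mathcal A})\le\inf_{\mathcal P}\cL+\varepsilon_{sta}+\varepsilon_{opt}$. As smooth functions are dense in $X$, this gives (i).

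The derivative of $\cL$ at $u^*$ in the direction $v$ is $2\beta\int_\Sigma(u^*_\nu-g_\nu)v_\nu$. Normal derivatives of smooth functions are dense in $L^2(\Sigma)$, which gives (ii).

In case (iii) there is therefore a small smooth $v$ with $\cL(u^*+v)<\cL(u^*)$ and $\|u^*+v\|_{C^2}<\mathcal B$. Thus $\limsup\cL(u_{\mathcal A})<\cL(u^*)$. A subsequence converging to $u^*$ in $L^2$ would converge to it weakly in $X$, contradicting the weak lower semicontinuity of $\cL$.
\end{proof}

So the convergence theorem of \cite{JLYY} needs either the hypothesis $g_\nu=u^*_\nu$ or the loss $\cL_{\tan}$. We now describe $u^\dagger$. For $f=g=0$ it is characterized by
\begin{equation}\label{EL}
(u^\dagger,v)_X=(\Phi,\mathbf v(0))_\cH\qquad\text{for all }v\in X .
\end{equation}
In particular $\|u^\dagger\|_X\le\|\Phi\|_\cH$ and $\cL(u^\dagger)=(\Phi,\Phi-\mathbf u^\dagger(0))_\cH$.

\subsection{Exponential damping}
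One may hope that a small boundary weight makes the extra term harmless. It does not.

\begin{theorem}\label{thm:decay}
There are $C,\gamma,T_0>0$, depending only on $\Omega$, such that for $f=g=0$ and all $\Phi\in\cH$, $T>0$ and $0<\beta\le1$,
\[
\|\mathbf u^\dagger(t)\|_\cH\le Ce^{-\gamma t}\|\Phi\|_\cH,\qquad 0\le t\le T.
\]
If $T\ge T_0$, then also $C^{-1}\beta\|\Phi\|_\cH^2\le\cL(u^\dagger)\le C\beta\|\Phi\|_\cH^2$.
\end{theorem}
\begin{proof} See Appendix \ref{app:decay}.\end{proof}

\begin{remark}
A test with a manufactured solution, in which $g$ is the formula for $u^*$, cannot reveal the damping. Such a test supplies the true normal derivative. By linearity and Theorem \ref{thm:decay}, the minimizer then approaches $u^*$ exponentially even if the initial data are wrong.
\end{remark}

\subsection{Reflection law}
Follow the unit-speed billiard ray starting from $(y,\omega)\in\Omega\times S^{d-1}$. Call it \emph{regular} if during $[0,T]$ it meets $\partial\Omega$ only at times $0<t_1<\dots<t_n<T$, transversally and at smooth points. These times cut it into flights numbered $0,\dots,n$. Let $\theta_j$ be the angle with the normal at time $t_j$, and put $c_j=\cos\theta_j$, $s_j=\sin\theta_j$.

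Define the amplitude $a(t)=a(t;y,\omega)$ as the unique minimizer of
\[
(a(0)-1)^2+2\int_0^Ta'(t)^2dt+\beta\sum_{j=1}^n\frac{(a_j^-)^2+(a_j^+)^2-2s_j^2a_j^-a_j^+}{c_j}
\]
among functions that are $H^1$ on each flight, where $a_j^\pm=a(t_j\pm0)$. The Euler--Lagrange equations say that $q=2a'$ is constant on each flight, that $a(0)-q(0)=1$ and $q(T)=0$, and that
\begin{equation}\label{jump}
q_j^+-q_j^-=\beta c_j(a_j^++a_j^-),\qquad c_j(q_j^++q_j^-)=\beta(1+s_j^2)(a_j^+-a_j^-).
\end{equation}
They are solved backwards by $q=-Ya$ and $a_j^+=\rho_ja_j^-$. Here $Y=0$ on the last flight and
\begin{equation}\label{riccati}
\rho_j=\frac{\beta s_j^2}{\beta+c_jY_j^+},\qquad Y_j^-=\frac{\beta(1-s_j^2\rho_j)}{c_j},\qquad \frac1{Y(t)}=\frac1{Y_j^-}+\frac{t_j-t}2,
\end{equation}
the last formula holding on the flight that ends at $t_j$. Finally $a(0)=1/(1+Y(0))$. By induction $Y\ge0$, so for every $\beta>0$
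\[
0\le\rho_j\le\sin^2\theta_j,\qquad \rho_n=\sin^2\theta_n,\qquad 0\le a(t)\le\prod_{t_j<t}\sin^2\theta_j .
\]

Let $\mathcal R_t$ be the open set of regular rays that are not on $\partial\Omega$ at time $t$. The function $a(t;\cdot)$ is smooth on it. Fix a smooth radial $\eta(\xi)$ that vanishes near $0$ and equals $1$ for large $|\xi|$. For $\chi\in C_c^\infty(\mathcal R_t)$ and a Schwartz function $F$, define the data
\[
\Phi[\chi](x)=(2\pi)^{-d}\int e^{ix\cdot\xi}\,\chi\Big(x,\frac\xi{|\xi|}\Big)\,\eta(\xi)\Big(\frac1{|\xi|},-i\Big)\hat F(\xi)\,d\xi .
\]
For $F=|D_x|\varphi+i\psi$, the real part of $\Phi[\chi]$ is the high-frequency part of $(\varphi,\psi)$ carried by the rays that $\chi$ selects. For $f=g=0$ write $U^\dagger(t)\Phi=\mathbf u^\dagger(t)$ and $U^*(t)\Phi=\mathbf u^*(t)$.

\begin{theorem}\label{thm:ray}
For $t\in[0,T]$ and $\chi\in C_c^\infty(\mathcal R_t)$ there is $C$, independent of $F$, such that
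\[
\big\|U^\dagger(t)\Phi[\chi]-U^*(t)\Phi[a(t;\cdot)\chi]\big\|_\cH\le C\|F\|_{H^{-1}(\mathbb R^d)} .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:ray}.\end{proof}

The estimate extends to $F\in L^2$ by density. If $\|F\|_{L^2}=1$ and $F$ has frequencies at least $\lambda$, the error is $O(1/\lambda)$.

\subsection{Damping law in high dimension}
In high dimension a typical reflection is nearly grazing and loses little, but reflections are frequent. The two effects balance. The next theorem holds even when there is only half a wavelength in each coordinate.

\begin{theorem}\label{thm:high}
Let $\Omega=(0,1)^d$, $f=g=0$ and $u^*=\cos(\pi|k|t)\prod_j\sin(\pi k_jx_j)$ with integers $k_j\ge1$. Put $\kappa=\sqrt{2+\beta}$ and
\[
\delta=\frac{\max_jk_j}{|k|}+\frac1{\sqrt{\pi|k|}},\qquad A(t)=\frac{\cosh\kappa(T-t)}{\cosh\kappa T+(2\beta/\kappa)\sinh\kappa T}.
\]
Then, with a constant independent of $d$ and $k$,
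\[
\max_{0\le t\le T}\|\mathbf u^\dagger(t)-A(t)\mathbf u^*(t)\|_\cH\le C(T,\beta)\,\delta^{1/2}\|\Phi\|_\cH .
\]
Consequently $\cL(u^\dagger)=\big(1-A(0)+O(\delta^{1/2})\big)\cL(0)$.
\end{theorem}
\begin{proof} See Appendix \ref{app:high}.\end{proof}

For $k=(1,\dots,1)$ we have $\delta\le2d^{-1/4}$. For $\beta=1$, the profile $A(t)$ tends to $(2\sqrt3-3)e^{-\sqrt3t}$ as $T\to\infty$. As $\beta\to0$, the rate $\kappa$ decreases only to $\sqrt2$.

\subsection{Stability of the tangential loss}
Deleting the normal derivative restores consistency, at the price of the dimension-free bound \eqref{energy}.

\begin{theorem}\label{thm:tan}
Let $\Omega=(0,1)^d$ and $\beta=1$. Let $C_*$ be the least constant such that $\max_tE(u-u^*;t)\le C_*\cL_{\tan}(u)$ for all $u\in C^2(\overline{\Omega_T})$. Then
\[
1+T/2+\sqrt d\le C_*\le1+3T+5\sqrt d .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:tan}.\end{proof}

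For comparison, the energy bound in \cite[Section 3.2]{JLYY} involves the square root of the loss, the $C^2$ bound $\mathcal B$, and a constant exponential in $T$.

\section{Examples}\label{sec:examples}
We evaluate \eqref{riccati} in closed form. No network is trained here.

\subsection{1D example}
On an interval every reflection is normal, so $\rho_j=0$. Let $\beta=1$, and let a ray first reach an endpoint at time $t_1<T$. Then
\[
a(t)=\frac{2+t_1-t}{4+t_1}\quad(t<t_1),\qquad a(t)=0\quad(t>t_1).
\]
At high frequency the fixed end has become perfectly absorbing. The wave also fades before it arrives, since the loss is minimized over all times at once.

\subsection{2D example}
Take a regular ray in the square with $\theta_j=\pi/4$. The last reflection halves the amplitude, whatever the weight. As $\beta\to0$, the amplitude becomes constant on each flight, $a(0)\to1$, and \eqref{riccati} becomes $\rho_j=1/(4-\rho_{j+1})$. Counted from the last reflection, the factors are
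\[
\tfrac12,\ \tfrac27,\ \tfrac7{26},\ \dots\ \longrightarrow\ 2-\sqrt3 .
\]
Each reflection far from the final time thus removes about $93\%$ of the energy.

\section{Conclusion}\label{sec:conclusion}
Fitting the full gradient on a fixed wall turns it into an absorbing wall, and lowering the boundary weight does not undo this. We have computed the resulting wave along transversal rays and for high-dimensional standing waves. For Dirichlet problems, the boundary gradient should be projected onto the tangent plane, which gives a consistent loss with stability constant of order $T+\sqrt d$ on the cube. We have not determined the best rate $\gamma$ in Theorem \ref{thm:decay}, nor the amplitude along rays that are tangent to the boundary or hit an edge.

\section{Appendix}
\subsection{Appendix for energy identities}
Green's formula gives
\begin{equation}\label{green}
\frac d{dt}\langle z,v\rangle_E=\int_\Omega(z_t\,\overline{\Box v}+\Box z\,\bar v_t)+\int_{\partial\Omega}(z_t\bar v_\nu+z_\nu\bar v_t).
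\end{equation}
For real $v\in H^2(\Omega_T)$, $\alpha\in\mathbb R$ and $Mv=x\cdot\nabla v+\alpha v$, integration by parts gives the classical multiplier identity (see \cite{komornik})
\begin{multline}\label{mult}
\int_I\!\int_\Omega\big[(d-2\alpha)v_t^2+(2-d+2\alpha)|\nabla v|^2\big]=2\int_I\!\int_\Omega\Box v\,Mv-2\Big[\int_\Omega v_tMv\Big]_{\partial I}\\
+\int_I\!\int_{\partial\Omega}\big[(x\cdot\nu)(v_t^2-|\nabla v|^2)+2v_\nu Mv\big].
\end{multline}
The next lemma certifies a candidate $u$ for the minimizer by means of an adjoint wave $z$.

\begin{lemma}\label{lem:cert}
Let $f=g=0$ and $u,z\in C^2(\overline{\Omega_T})$. Suppose that each of
\begin{gather*}
\|\Box u-z_t\|_{\Omega_T},\quad\|\Box z\|_{\Omega_T},\quad\|\mathbf z(T)\|_\cH,\quad\|\mathbf u(0)-\mathbf z(0)-\Phi\|_\cH,\\
\|z(0)\|_\Omega,\quad\|u\|_\Sigma,\quad\|\beta u_\nu-z_t\|_\Sigma
\end{gather*}
is at most $\epsilon$, and that $|\Lambda(v)|\le\epsilon\|Dv\|_\Sigma$ for all smooth $v$, where
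\[
\Lambda(v)=\int_\Sigma\big[\beta\nabla_\Gamma u\cdot\nabla_\Gamma\bar v+(\beta u_t-z_\nu)\bar v_t\big].
\]
Then $\max_t\|\mathbf u(t)-\mathbf u^\dagger(t)\|_\cH\le C(T,\beta)\epsilon$.
\end{lemma}
\begin{proof}
By \eqref{EL} and \eqref{green},
\begin{align*}
(u-u^\dagger,v)_X={}&\int_{\Omega_T}\big[(\Box u-z_t)\overline{\Box v}-\Box z\,\bar v_t\big]+\langle z,v\rangle_E(T)\\
&+(\mathbf u(0)-\mathbf z(0)-\Phi,\mathbf v(0))_\cH+\int_\Omega z(0)\bar v(0)\\
&+\int_\Sigma\big[\beta u\bar v+(\beta u_\nu-z_t)\bar v_\nu\big]+\Lambda(v).
\end{align*}
By \eqref{energy}, the right side is at most $C(T,\beta)\epsilon\|v\|_X$ in modulus. This bounds $\|u-u^\dagger\|_X$, and \eqref{energy} applies once more.
\end{proof}

\subsection{Appendix for exponential damping}\label{app:decay}
Translate $\Omega$ so that $x\cdot\nu\ge r>0$, and take $\alpha=d/2-1/4>0$. The left integrand of \eqref{mult} is then $\frac12v_t^2+\frac32|\nabla v|^2$. Constants in this subsection depend only on $\Omega$. The two lemmas use known multiplier arguments \cite{komornik,KZ}.

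\begin{lemma}\label{lem:obs}
There is $T_0$ such that $\max_I\|\mathbf v\|_\cH^2\le CQ_I(v)$ for all $v\in X$ and all intervals $I\subset[0,T]$ of length $T_0$.
\end{lemma}
\begin{proof}
We may take $v$ smooth. The quantity $\tilde E=E+\|v\|_{\partial\Omega}^2$ is equivalent to $\|\mathbf v\|_\cH^2$, and $|\tilde E'|\le2\tilde E^{1/2}\|\Box v\|_\Omega+2\|Dv\|_{\partial\Omega}^2$. Therefore
\[
\max_I\tilde E\le2\min_I\tilde E+(4T_0+4)Q_I .
\]
From \eqref{mult} and Young's inequality, $T_0\min_I\tilde E\le\int_I\tilde E\le C_1(\max_I\tilde E+Q_I)$, with $C_1$ independent of $T_0$. Take $T_0=4C_1$.
\end{proof}

\begin{lemma}\label{lem:damped}
Let $\Psi\in\cH$, and let $h\in L^2(\Omega_T)$ vanish for $t\notin[s,s+T_0]$. There is $w\in X$ with $\Box w=h$, $\mathbf w(0)=\Psi$ and
\[
\|Dw\|_\Sigma^2\le CN,\qquad N:=\|\Psi\|_\cH^2+\|h\|_{\Omega_T}^2 .
\]
If $\Psi=0$, then $w=0$ for $t<s$.
\end{lemma}
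\begin{proof}
Impose the condition $w_\nu+w_t+\epsilon w=0$, with $\epsilon>0$ chosen below. It generates a contraction semigroup for the norm $(E+\epsilon\|w\|_{\partial\Omega}^2)^{1/2}$. By density we may take $h$ smooth and $\Psi$ in the domain of the generator. Then $w\in H^2(\Omega_T)$, by elliptic regularity for the Neumann problem. (In the cube, lift the Neumann data face by face using cosine series, and then reflect evenly.) The identity
\[
\frac d{dt}\big(E+\epsilon\|w\|_{\partial\Omega}^2\big)=2\int_\Omega hw_t-2\|w_t\|_{\partial\Omega}^2
\]
gives $\max_t\|\mathbf w\|_\cH^2+\|w_t\|_\Sigma^2\le CN$. For small $\epsilon=\epsilon(\Omega)$, the boundary integrand in \eqref{mult} satisfies
\begin{multline*}
(x\cdot\nu)(w_t^2-|\nabla w|^2)-2(w_t+\epsilon w)(x\cdot\nabla w+\alpha w)\\ \le-\tfrac r2|\nabla w|^2-\alpha\epsilon w^2+Cw_t^2 .
\end{multline*}
The left side of \eqref{mult} on $[0,T]$ is nonnegative, and its other terms are $O(N)$. The bound follows.
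\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}]
Write $u=u^\dagger$ and $J(s)=\int_s^T(\|\Box u\|_\Omega^2+\beta\|Du\|_{\partial\Omega}^2)\,dt$. Lemma \ref{lem:damped} with $\Psi=\Phi$ and $h=0$ provides a competitor, so
\[
J(0)\le\cL(u)\le C\beta\|\Phi\|_\cH^2 .
\]
Let $0\le s\le T-T_0$ and $\Theta=J(s)-J(s+T_0)$. Choose a smooth $\vartheta(t)$ that increases from $0$ to $1$ inside $(s,s+T_0)$, with bounds independent of $s$. Let $w$ be given by Lemma \ref{lem:damped} for $\Psi=0$ and $h=2\vartheta'u_t+\vartheta''u$. By Lemma \ref{lem:obs} and $\beta\le1$,
\[
\beta\|Dw\|_\Sigma^2\le C\beta Q_{[s,s+T_0]}(u)\le C\Theta .
\]
The function $v=\vartheta u-w\in X$ has $\mathbf v(0)=0$ and $\Box v=\vartheta\Box u$. So \eqref{EL} gives
\[
\int_{\Omega_T}\vartheta|\Box u|^2+\beta\int_\Sigma\vartheta|Du|^2=\beta\int_\Sigma(Du\cdot Dw-\vartheta'uu_t).
\]
Hence $J(s+T_0)\le C\sqrt{J(s)\Theta}+C\Theta$. Adding $\Theta$ and absorbing, we get $J(s)\le C\Theta$. This means $J(s+T_0)\le(1-1/C)J(s)$, and so
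\[
J(s)\le C\beta e^{-2\gamma s}\|\Phi\|_\cH^2 .
\]
For $t\ge T_0$, Lemma \ref{lem:obs} gives $\|\mathbf u(t)\|_\cH^2\le C\beta^{-1}J(t-T_0)$. For $t\le T_0$, use the first inequality of \eqref{energy} with $Q_{[0,t]}\le\beta^{-1}J(0)$. Finally, if $T\ge T_0$, Lemma \ref{lem:obs} gives
\[
\|\Phi\|_\cH^2\le2\|\Phi-\mathbf u(0)\|_\cH^2+2\|\mathbf u(0)\|_\cH^2\le C\beta^{-1}\cL(u).\qedhere
\]
\end{proof}

\subsection{Appendix for the reflection law}\label{app:ray}
We use the following facts about Fourier integral operators (FIOs) associated with canonical graphs \cite[Sections 25.2--25.3]{hormander}. An operator of order $\mu$ maps $H^s_{comp}$ to $H^{s-\mu}_{loc}$. Such operators can be composed, and elliptic ones have microlocal inverses. Composition with a pseudodifferential operator on either side multiplies the principal symbol by the symbol of that operator. Step 1 below is the standard reflection parametrix \cite[Chapter IX]{taylor}.

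\begin{proof}[Proof of Theorem \ref{thm:ray}]
Call the given time $t_*$. By a partition of unity, we may assume that $\chi$ is supported in a small neighborhood $N$ of one ray of $\mathcal R_{t_*}$. All rays in $N$ have the same number $n$ of reflections. The $j$th reflections lie in a compact part of a smooth open patch $\Sigma_j\subset\Sigma$. The time ranges of these patches are disjoint and avoid $0$, $t_*$ and $T$. We write $\equiv$ for equality up to $O(\|F\|_{H^{-1}})$, measured in $\cH$ for Cauchy data and in $L^2$ otherwise.

\emph{Step 1: reflected free waves.} The function $\cS G=\eta(D_x)|D_x|^{-1}e^{-it|D_x|}G$ solves the wave equation in $\mathbb R^{d+1}$. Parametrize $\partial\Omega$ locally by $x=x(x')$. The trace of $\cS G$ has phase $x(x')\cdot\xi-t|\xi|$. Its mixed Hessian in $((x',t),\xi)$ is nonsingular exactly when $\xi\cdot\nu\ne0$. Near a transversal crossing, the trace of $\cS$ is thus an elliptic FIO of order $-1$. Its canonical map sends an incident ray and its reflection to the same point of $T^*\Sigma$.

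Compose the incident trace with a microlocal inverse of the reflected trace, and iterate. This gives FIOs $R_0=I,R_1,\dots,R_n$ of order zero such that $\cS R_j=\cS R_{j-1}$ on $\Sigma_j$, microlocally over $N$ and modulo smoothing operators. For $b\in C_c^\infty(N)$ put
\[
\cS_j[b]=(-1)^j\cS R_j\operatorname{Op}(b\eta)F,\qquad \cT_j[b]=\partial_t\cS_{j-1}[b]\big|_{\Sigma_j}.
\]
The map $F\mapsto\cS_j[b]$ is smoothing away from the lines that extend the $j$th flights. By convexity, for $0\le t\le T$ these lines meet $\overline\Omega$ only during those flights. Since the order is $-1$, we have $\cS_j[b]\equiv0$ on $\Sigma$ and on each time slice.

On $\Sigma_j$ only $\cS_{j-1}$ and $\cS_j$ matter. On the level of principal symbols, $\partial_\nu$ acts as $-c_j\partial_t$ on the first and as $c_j\partial_t$ on the second. Hence
\begin{equation}\label{traces}
\partial_t\cS_j[b]\equiv-\cT_j[b],\qquad\partial_\nu\cS_{j-1}[b]\equiv\partial_\nu\cS_j[b]\equiv-\cT_j[c_jb].
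\end{equation}
In the same sense, multiplication by $t$ acts as $t_j(y,\omega)$, and the boundary Laplacian $\Delta_\Gamma$ acts as $s_j^2\partial_t^2$.

The wave $\sum_j\cS_j[b]$ has initial data $\equiv\Phi[b]$. Its boundary values are those of a function with $C^2(\overline{\Omega_T})$ norm $O(\|F\|_{H^{-1}})$. Subtract that function and apply the Dirichlet energy estimate. If $t_*$ belongs to flight $l$, we obtain
\begin{equation}\label{param}
U^*(t_*)\Phi[b]\equiv(\cS_l[b],\partial_t\cS_l[b])(t_*).
\end{equation}

\emph{Step 2: the certificate.} On flight $j$ write $a(t)=p_j+q_jt/2$. The coefficients are smooth functions on $N$. Define
\[
z=\sum_{j=0}^n\cS_j[q_j\chi],\qquad u=\sum_{j=0}^n\cS_j[p_j\chi]+\frac t2\,z .
\]
Then $\Box z=0$ and $\Box u=z_t$ exactly. Since $q_n=0$ and $p_0-q_0=1$, we have $\mathbf z(T)\equiv0$ and $\mathbf u(0)-\mathbf z(0)\equiv\Phi[\chi]$. Also $z(0)\equiv0$ and $u|_\Sigma\equiv0$. On $\Sigma_j$, \eqref{traces} gives
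\begin{align*}
u_t&\equiv\cT_j[(a_j^--a_j^+)\chi],& u_\nu&\equiv-\cT_j[c_j(a_j^-+a_j^+)\chi],\\
z_t&\equiv\cT_j[(q_j^--q_j^+)\chi],& z_\nu&\equiv-\cT_j[c_j(q_j^-+q_j^+)\chi].
\end{align*}
So $\beta u_\nu\equiv z_t$, by the first equation in \eqref{jump}.

Take $\vartheta_j\in C_c^\infty(\Sigma_j)$ equal to $1$ near the reflection points. The expression
\[
\Delta_\Gamma(\vartheta_ju)-\partial_t\big(\vartheta_j\cT_j[s_j^2(a_j^--a_j^+)\chi]\big)
\]
is an FIO of order one with vanishing principal symbol, applied to $F$. It is therefore $O(\|F\|_{H^{-1}})$ in $H^{-1}$. Integrating by parts on each patch, we find
\begin{multline*}
\Lambda(v)=\sum_j\int_{\Sigma_j}\vartheta_j\,\cT_j\Big[\big(\beta(1+s_j^2)(a_j^--a_j^+)+c_j(q_j^-+q_j^+)\big)\chi\Big]\bar v_t\\
+O\big(\|F\|_{H^{-1}}\|Dv\|_\Sigma\big).
\end{multline*}
The sum vanishes by the second equation in \eqref{jump}. Lemma \ref{lem:cert} now gives $U^\dagger(t_*)\Phi[\chi]\equiv\mathbf u(t_*)$. By \eqref{param} with $b=(p_l+q_lt_*/2)\chi$, we have $\mathbf u(t_*)\equiv U^*(t_*)\Phi[a(t_*;\cdot)\chi]$.
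\end{proof}

\subsection{Appendix for the damping law in high dimension}\label{app:high}
Put $e_j=\sqrt2\sin(\pi k_jx_j)$, $e=\prod_je_j$ and $e^{(j)}=\prod_{l\ne j}e_l$. Let
\[
\lambda=\pi|k|,\qquad\omega_j=k_j/|k|,\qquad m_j^2=\lambda^2(1-\omega_j^2).
\]
By scaling and taking real parts, it suffices to treat $u^*=\lambda^{-1}\exp(-i\lambda t)\,e$. Then $\|\Phi\|_\cH^2=2+\lambda^{-2}$ and $\|u^*_\nu\|_{\partial\Omega}=2$. If $\delta>1/2$, the theorem follows from \eqref{energy} and $\|u^\dagger\|_X\le\|\Phi\|_\cH$. So assume $\delta\le1/2$, which implies $m_j\ge\lambda/2$. No constant below depends on $d$ or $k$.

The first lemma constructs a boundary layer that has small energy but exerts a force of order one on the mode.

\begin{lemma}\label{lem:layer}
For $b\in C^\infty([0,T])$ there is a smooth $V=V[b]$ such that
\begin{gather*}
\Box V=-4b\,u^*_t,\qquad V|_\Sigma=i\lambda^{-1}b\,u^*_\nu,\\
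\max_t\|\mathbf V(t)\|_\cH+\|V_\nu\|_\Sigma\le C(b,T)\,\delta^{1/2}.
\end{gather*}
\end{lemma}
\begin{proof}
Extend $b$ to a function in $C_c^\infty(\mathbb R)$. With $\sigma=1+i\tau$, write $b(t)=\int\exp(\sigma t)B(\tau)\,d\tau$, where $B$ is a Schwartz function. Fix $j$, let $\zeta=((\sigma-i\lambda)^2+m_j^2)^{1/2}$ with $\operatorname{Re}\zeta\ge0$, and set
\begin{gather*}
G(x)=\sqrt2\,\frac{(-1)^{k_j}\sinh\zeta x-\sinh\zeta(1-x)}{\sinh\zeta},\\
w_j(x,t)=\int\exp\big((\sigma-i\lambda)t\big)G(x)B(\tau)\,d\tau .
\end{gather*}
The quantity $2(\operatorname{Re}\zeta)^2=|\zeta^2|+\operatorname{Re}\zeta^2$ is nondecreasing in $m_j^2$, so $\operatorname{Re}\zeta\ge1$. Hence $\|G\|_{(0,1)}^2\le C/\operatorname{Re}\zeta$ and $\|G'\|_\infty\le C|\zeta|$.

From $\zeta^2=\sigma^2-2i\lambda\sigma-\lambda^2\omega_j^2$ we get $|\zeta|\le2|\sigma|\lambda\delta$. From $\operatorname{Im}\zeta^2=2(\tau-\lambda)$ we get $\operatorname{Re}\zeta\ge|\tau-\lambda|/|\zeta|$. Thus $1/\operatorname{Re}\zeta\le4|\sigma|\delta$ for $|\tau|\le\lambda/2$. The same bound holds for $|\tau|>\lambda/2$, because then $4|\sigma|\delta\ge1$. By Minkowski's inequality, for $0\le t\le T$,
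\begin{equation}\label{wj}
\|w_j\|_{(0,1)}+\lambda^{-1}\|\partial_tw_j\|_{(0,1)}\le C\delta^{1/2},\qquad\lambda^{-1}\|\partial_xw_j\|_\infty\le C\delta .
\end{equation}
Let $h_j(t)=\int_0^1w_je_j\,dx$ and $w_j^\perp=w_j-h_je_j$. Since $\|e_j'\|_\infty\le\sqrt2\lambda\delta$, the function $w_j^\perp$ also satisfies \eqref{wj}. Define
\[
V=\frac i\lambda\sum_{j=1}^d\omega_j\,w_j^\perp(x_j,t)\,e^{(j)} .
\]
On a face normal to $x_j$ only the $j$th term survives, and it has the required value.

Each $w_je^{(j)}$ solves the wave equation. Two integrations by parts give $(\zeta^2+\lambda^2\omega_j^2)\int_0^1Ge_j=-4\lambda\omega_j$, so $h_j''+\lambda^2h_j=-4\lambda\omega_jb\exp(-i\lambda t)$. Since $\sum_j\omega_j^2=1$, we obtain $\Box V=4ib\exp(-i\lambda t)e=-4bu_t^*$.

The terms of $V$ are mutually orthogonal in $L^2(\Omega)$, and so are those of $V_t$. This gives $\lambda\|V\|_\Omega+\|V_t\|_\Omega\le C\delta^{1/2}$. Next,
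\[
\partial_{x_l}V=\frac i\lambda\Big[\omega_l\,\partial_xw_l^\perp\,e^{(l)}+e_l'\sum_{j\ne l}\omega_jw_j^\perp\prod_{r\ne j,l}e_r\Big].
\]
For each fixed $x_l\in[0,1]$, orthogonality bounds the squared $L^2$ norm in the other variables by $C\omega_l^2\delta$. Summing over $l$ bounds both $\nabla V$ and $V_\nu$.
\end{proof}

The second lemma controls the edges of the cube, whose number grows with $d$.

\begin{lemma}\label{lem:edge}
Let $\Gamma$ be a face normal to $x_j$, and let $v\in H^1(\Gamma)$. With an absolute constant,
\begin{gather*}
m_j\Big|\int_\Gamma e^{(j)}v\Big|\le C\|v\|_{H^1(\Gamma)},\\
\Big|\int_\Gamma\big(\nabla e^{(j)}\cdot\nabla v-m_j^2e^{(j)}v\big)\Big|\le Cm_j\|v\|_\Gamma^{1/2}\|v\|_{H^1(\Gamma)}^{1/2}.
\end{gather*}
\end{lemma}
\begin{proof}
Let $p=\int_\Gamma e^{(j)}v$. For $l\ne j$ put $v_l(x_l)=\int v\prod_{r\ne j,l}e_r-pe_l(x_l)$, where the integral is over the variables of $\Gamma$ other than $x_l$. The functions $v_l\prod_{r\ne j,l}e_r$ are projections of $v$ onto mutually orthogonal subspaces, so $\sum_l\|v_l\|^2\le\|v\|_\Gamma^2$. Moreover $\|v_l'\|\le\|\partial_{x_l}v\|_\Gamma+\pi k_l|p|$ and $\|v_l\|_\infty^2\le\|v_l\|^2+2\|v_l\|\|v_l'\|$. Green's formula and the Cauchy--Schwarz inequality give
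\begin{align*}
\Big|\int_\Gamma\nabla e^{(j)}\cdot\nabla v-m_j^2p\Big|&=\Big|\sum_{l\ne j}\big[e_l'v_l\big]_0^1\Big|\\
&\le Cm_j\|v\|_\Gamma^{1/2}\big(\|v\|_{H^1(\Gamma)}+m_j|p|\big)^{1/2}.
\end{align*}
Since $\|\nabla e^{(j)}\|_\Gamma=m_j$, absorbing $m_j|p|$ proves the first claim. The second then follows from the same display.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Define $q$ by $A'=(\frac12+\frac1\beta)q$. The formula for $A$ gives
\[
q'=2\beta A,\qquad q(T)=0,\qquad A(0)-q(0)=1 .
\]
We apply Lemma \ref{lem:cert} to
\[
u=Au^*+V[q/(2\beta)],\qquad z=qu^*+V[\beta A].
\]
Write $\approx$ for equality up to $O(\delta^{1/2})$ in the norms of that lemma. By Lemma \ref{lem:layer},
\begin{gather*}
\Box u\approx(2A'-2q/\beta)u_t^*=qu_t^*\approx z_t,\qquad\Box z\approx(2q'-4\beta A)u_t^*=0,\\
\mathbf z(T)\approx0,\qquad z(0)\approx0,\qquad\mathbf u(0)-\mathbf z(0)\approx\Phi .
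\end{gather*}
On $\Sigma$ we have $\beta u=\frac i{2\lambda}qu_\nu^*\approx0$, and
\[
\beta u_\nu\approx\beta Au_\nu^*\approx z_t,\qquad\beta u_t\approx\tfrac12qu_\nu^*,\qquad z_\nu\approx qu_\nu^* .
\]

It remains to bound $\Lambda$. On a face $\Gamma$ normal to $x_j$ we have $u^*_\nu=\pm\sqrt2\,\omega_j\exp(-i\lambda t)e^{(j)}$. Up to $O(\delta^{1/2}\|Dv\|_\Sigma)$, $\Lambda(v)$ is therefore the sum over all faces of $\pm\omega_jI_\Gamma/\sqrt2$, where
\[
I_\Gamma=\int_0^Tq\exp(-i\lambda t)\int_\Gamma\Big(\frac i\lambda\nabla e^{(j)}\cdot\nabla_\Gamma\bar v-e^{(j)}\bar v_t\Big)\,dt .
\]
Let $N_\Gamma=\|v\|_{H^1(\Gamma\times(0,T))}$ and $\tilde v=\int_0^Tq\exp(-i\lambda t)\bar v\,dt$. Then $\|\tilde v\|_{H^1(\Gamma)}\le CN_\Gamma$, and an integration by parts in $t$ gives $\|\tilde v\|_\Gamma\le CN_\Gamma/\lambda$. By Lemma \ref{lem:edge},
\[
\frac i\lambda\int_\Gamma\nabla e^{(j)}\cdot\nabla\tilde v=i\lambda\int_\Gamma e^{(j)}\tilde v+O\big((\omega_j^2+\lambda^{-1/2})N_\Gamma\big).
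\]
Let $p(t)=\int_\Gamma e^{(j)}\bar v$. Lemma \ref{lem:edge} gives $\|p\|_{(0,T)}\le CN_\Gamma/\lambda$, and $\|p'\|_{(0,T)}\le N_\Gamma$. So $\max|p|\le C\lambda^{-1/2}N_\Gamma$, and integrating by parts,
\[
\int_0^Tq\exp(-i\lambda t)p'\,dt=i\lambda\int_\Gamma e^{(j)}\tilde v+O(\lambda^{-1/2}N_\Gamma).
\]
The main terms cancel, leaving $|I_\Gamma|\le C\delta N_\Gamma$. Also $\sum_\Gamma\omega_jN_\Gamma\le\sqrt2\|Dv\|_\Sigma$. Lemma \ref{lem:cert} thus applies with $\epsilon=C\delta^{1/2}$, and $\mathbf u^\dagger\approx\mathbf u\approx A\mathbf u^*$. The value of the loss follows from the formula after \eqref{EL}.
\end{proof}

\subsection{Appendix for the tangential loss}\label{app:tan}
\begin{proof}[Proof of Theorem \ref{thm:tan}]
Let $v=u-u^*$ and $L=\cL_{\tan}(u)$. Note that $L$ depends only on $v$.

\emph{Upper bound.} Center the cube at the origin, so that $x\cdot\nu=1/2$ and $|x|\le\sqrt d/2$. Let $z$ be a finite real sum of Dirichlet standing waves with $E(z)=1$, and take $\alpha=(d-1)/2$. As in \cite{komornik},
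\[
\|Mz\|_\Omega^2=\|x\cdot\nabla z\|_\Omega^2+(\alpha^2-\alpha d)\|z\|_\Omega^2\le\tfrac d4\|\nabla z\|_\Omega^2 .
\]
So \eqref{mult} gives $\|z_\nu\|_\Sigma^2\le2T+2\sqrt d$. Since $z_t=0$ on $\Sigma$, \eqref{green} and the Cauchy--Schwarz inequality give $|\langle z,v\rangle_E(t)|^2\le(1+3T+2\sqrt d)L$. Let $h(t)$ be the harmonic function with the boundary values of $v(t)$. Its gradient is orthogonal to gradients of $H_0^1$ functions. Taking the supremum over $z$,
\[
E(v;t)\le(1+3T+2\sqrt d)L+\|\nabla h(t)\|_\Omega^2 .
\]
By convexity $h(t)\in H^2(\Omega)$. For $d\ge2$, apply \eqref{mult} with $\alpha=0$ to $h(t)$, regarded as independent of time. This gives
\[
\|h_\nu\|_{\partial\Omega}^2\le\|\nabla_\Gamma v\|_{\partial\Omega}^2+2\sqrt d\,\|h_\nu\|_{\partial\Omega}\|\nabla_\Gamma v\|_{\partial\Omega},
\]
so $\|h_\nu\|_{\partial\Omega}\le3\sqrt d\,\|\nabla_\Gamma v\|_{\partial\Omega}$. For $d=1$ we have directly $\|h_\nu\|_{\partial\Omega}\le2\|v\|_{\partial\Omega}$. Now $\frac d{dt}\|\nabla h\|_\Omega^2=2\int_{\partial\Omega}h_\nu v_t$ and $\|\nabla h(0)\|_\Omega\le\|\nabla v(0)\|_\Omega$. Hence $\|\nabla h(t)\|_\Omega^2\le3\sqrt d\,L$, which proves the upper bound.

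\emph{Lower bound.} In $(0,1)^d$, start a regular ray at a point $y$ near the origin, in the direction $\omega=-(1,\dots,1)/\sqrt d$. For $y$ small and generic it has $n\ge d$ reflections before time $T$, each with cosine $c=d^{-1/2}$. Let $\sigma_j$ be the product of mirror reflections that unfolds flight $j$ onto the line $y+t\omega$. Take a smooth $b$ supported close to $y$ with $\|b\|_\Omega=1$. Put $\ell=2c/(2-c^2)\ge c$ and
\[
v=\frac1\lambda\sum_{j=0}^n(-1)^j\Big(1+\frac t2+j\ell\Big)\,b(\sigma_jx-t\omega)\exp\big(i\lambda(\omega\cdot\sigma_jx-t)\big).
\]
Let $\lambda\to\infty$. The initial term of $L$ tends to $2$, and the residual term tends to $T$. On the face of the $j$th reflection we have $\sigma_{j-1}=\sigma_j$, and the integral of $|b(\sigma_jx-t\omega)|^2$ near that reflection is $1/c$. Each reflection thus contributes $(2-c^2)\ell^2/c=2\ell$.

With $P=1+T/2+n\ell$, we conclude that $L\to2P$ and $E(v;T)\to2P^2$. The real or the imaginary part of $v$ attains at least the same ratio as $v$. Therefore $C_*\ge P\ge1+T/2+\sqrt d$.
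\end{proof}

\begin{thebibliography}{99}
\bibitem{raissi} M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.
\bibitem{czarnecki} W. M. Czarnecki, S. Osindero, M. Jaderberg, G. Swirszcz and R. Pascanu. Sobolev training for neural networks. \emph{Adv. Neural Inf. Process. Syst.}, 30, 2017.
\bibitem{JLYY} Y. Jiao, Y. Liu, J. Z. Yang and C. Yuan. A stabilized physics informed neural networks method for wave equations. arXiv:2403.19090, 2024.
\bibitem{qian} Y. Qian, Y. Zhang, Y. Huang and S. Dong. Physics-informed neural networks for approximating dynamic (hyperbolic) PDEs of second order in time: Error analysis and algorithms. \emph{J. Comput. Phys.}, 495, 2023.
\bibitem{lorenz} B. Lorenz, A. Bacho and G. Kutyniok. Error estimation for physics-informed neural networks approximating semilinear wave equations. Preprint, 2024.
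\bibitem{zeinhofer} M. Zeinhofer, R. Masri and K.-A. Mardal. A unified framework for the error analysis of physics-informed neural networks. \emph{IMA J. Numer. Anal.}, 2025.
\bibitem{staub} D. Staub and B. Moseley. Solving the elastic wave equation with physics-informed neural networks: A robust and critical assessment. arXiv:2609.07983, 2026.
\bibitem{ciraolo} G. Ciraolo, F. Gargano and V. Sciacca. A computational method for the Helmholtz equation in unbounded domains based on the minimization of an integral functional. arXiv:1211.4168, 2012.
\bibitem{klibanov} M. V. Klibanov and J. Malinsky. Newton--Kantorovich method for three-dimensional potential inverse scattering problem and stability of the hyperbolic Cauchy problem with time-dependent data. \emph{Inverse Problems}, 7:577--596, 1991.
\bibitem{porretta} A. Porretta and E. Zuazua. Long time versus steady state optimal control. \emph{SIAM J. Control Optim.}, 51:4242--4273, 2013.
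\bibitem{grune} L. Gr\"une, M. Schaller and A. Schiela. Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations. \emph{J. Differential Equations}, 268:7311--7341, 2020.
\bibitem{dehman} B. Dehman and G. Lebeau. Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time. \emph{SIAM J. Control Optim.}, 48:521--550, 2009.
\bibitem{LLT} I. Lasiecka, J.-L. Lions and R. Triggiani. Non homogeneous boundary value problems for second order hyperbolic operators. \emph{J. Math. Pures Appl.}, 65:149--192, 1986.
\bibitem{komornik} V. Komornik. \emph{Exact Controllability and Stabilization: The Multiplier Method}. Masson and Wiley, 1994.
\bibitem{KZ} V. Komornik and E. Zuazua. A direct method for the boundary stabilization of the wave equation. \emph{J. Math. Pures Appl.}, 69:33--54, 1990.
\bibitem{hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators IV}. Springer, 1985.
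\bibitem{taylor} M. E. Taylor. \emph{Pseudodifferential Operators}. Princeton University Press, 1981.
\end{thebibliography}

\end{document}
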